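\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\din}{{d_{\mathrm{in}}}}
\newcommand{\token}{\mathbf{e}}
\newcommand{\query}{\mathbf{q}}
\newcommand{\ISV}{\mathcal{I}_{\mathrm{SV}}}

\title{Max-Margin Bias in Gaussian Match-and-Copy\\
\large A Short Proof Without Stabilization Assumptions}
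\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention head trained by regression to retrieve a token can drive its loss to zero along many directions in parameter space. Gonon, Cordonnier and Boumal proved that, on Gaussian match-and-copy data, gradient descent selects the direction of the max-margin separator $\hat w$, with norm asymptotic to $\frac12\|\hat w\|\log\tau$ after $\tau$ steps. Their theorem has nine assumptions, and its proof follows each support vector separately. We give a self-contained proof of about one page that follows only the smallest margin. It keeps two of the nine assumptions: the loss tends to zero, and the data satisfy a half-space condition that holds with high probability. A single scalar inequality shows that the iterates stay within $O(\sqrt{\log\tau})$ of $\frac12(\log\tau)\hat w$, which gives the direction and the growth rate together.
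\end{abstract}

\section{Introduction}
\label{sec:intro}

Why should a square loss maximize a margin? The question comes up in the study of induction heads, the Transformer circuits that find an earlier occurrence of the current token and output what followed it \cite{Elhage,Olsson}. Gonon, Cordonnier and Boumal \cite{GCB} introduced the Gaussian Match-and-Copy (GMC) benchmark to study these circuits. Their main theorem concerns its noiseless version.

\begin{definition}[Noiseless GMC \cite{GCB}]
\label{def:gmc}
Fix $T\ge3$ and $\sigma>0$. A sample consists of independent tokens $\token_1,\dots,\token_T\sim\mathcal N(0,\frac{\sigma^2}{\din}\mathbf I_\din)$ and an independent, uniformly distributed match position $y\in\{1,\dots,T-1\}$. The model sees the tokens and the query $\query=\token_y$, and must predict $\token_{y+1}$.
\end{definition}

The theorem says that, under technical assumptions, a successful run of gradient descent (GD) on the mean squared error (MSE) of a minimal attention head aligns with the max-margin separator and diverges logarithmically. The rate is easy to guess. With one sample and one distractor, the loss is proportional to $(1+e^m)^{-2}$, where $m$ is the margin. For large $m$, a step increases $m$ by an amount of order $e^{-2m}$, which suggests $m\approx\frac12\log\tau$. We show that in general the \emph{smallest} margin can play the role of $m$, and that this one number controls the direction as well.

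\paragraph{Contributions.}
We reprove the theorem of \cite{GCB} in full.

(i) \textbf{A short proof.}
We bound the one-step change in the squared distance from the iterate to $\frac12(\log\tau)\hat w$, and sum. The gradient coefficients are needed only up to constant factors. The proof uses no support vectors, dual multipliers or case distinctions.

(ii) \textbf{Fewer assumptions.}
Of the assumptions (A1)--(A9) in \cite{GCB}, we use only (A4) and (A5). In particular, we remove the three stabilization assumptions on the trajectory, which were supported there by numerical evidence.

\section{Related Work}
\label{sec:related}

Soudry et al.\ \cite{Soudry} established the max-margin bias of GD for linear classifiers with exponentially tailed losses. Later work covers nonseparable data \cite{JT18}, duality and sharp rates \cite{JT21}, large steps \cite{Wu,Tyurin} and the early phase of training \cite{Bao}. For attention with monotone classification losses, see \cite{TLZO,TLTO,Vasudeva}. These theorems do not cover the MSE considered here, in which the distractors interact through a squared norm.

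\paragraph{Most closely related proof.}
To our knowledge, the only earlier proof of the theorem is the one in \cite[Appendices E--G]{GCB}. Following \cite{Soudry}, it constructs an offset $\tilde w$ from the dual multipliers and from the assumed limits of certain gradient prefactors. It then shows that $w(\tau)-\frac12(\log\tau)\hat w-\tilde w$ is bounded. To do so, it splits the drift into support and non-support parts, extracts a restoring force, and controls seven remainder terms, mostly by distinguishing signs and sizes.

\paragraph{Ideas taken from earlier work.}
Tracking the squared distance to a logarithmic trajectory is the method of \cite{Soudry}. The scale $\frac12\log\tau$ and the half-space condition come from \cite{GCB}, as does the content of Lemma~\ref{lem:grad}, which we derive again in a few lines. Testing an update against both the iterate and a separator goes back to the perceptron analysis \cite{Novikoff}, and is used in \cite{JT18,Tyurin,TLZO}. Ji and Telgarsky \cite{JT18} obtain directional convergence for logistic regression without an offset in the separable case, using a lower bound on $\inner{w}{\hat w}$ that is a smoothed form of our \eqref{eq:projection}. The fact that an exponentially weighted mean of margins is within a constant of their minimum is standard.

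\paragraph{Positioning and novelty.}
The theorem does not require a bounded residual: $o(\log\tau)$ suffices. We can therefore let the squared residual grow by $O(1/\tau)$ at each step. Our contribution is inequality \eqref{eq:key}, which shows that this allowance absorbs every constant-factor error in the gradient coefficients.

\section{Implicit Bias of the Minimal Attention Head}
\label{sec:theory}

\subsection{Overview and main result}

The following statement contains \cite[Theorem 4.1]{GCB} and its formal version in \cite[Appendix D]{GCB}. Appendix~\ref{app:formal} gives a quantitative form, which is proved in Appendix~\ref{app:proof}.

\begin{theorem}[Max-margin bias of the MSE]
\label{thm:main}
Suppose that the $n$ training samples satisfy the half-space condition \eqref{eq:H} below; GMC samples do so with probability at least $1-n\binom{T-2}{2}(3/4)^{\din/2}$. Run GD on the model of Section~\ref{sec:setting}, from any initialization and with any constant step size. If $\MSE(w(\tau))\to0$, then the max-margin separator $\hat w$ exists, and
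\[
\frac{w(\tau)}{\|w(\tau)\|}\longrightarrow\frac{\hat w}{\|\hat w\|},
\qquad
\|w(\tau)\|\sim\frac{\|\hat w\|}{2}\log\tau .
\]
Every margin satisfies $m_{i,t}(w(\tau))\sim\frac12m_{i,t}(\hat w)\log\tau$, and in each sample the attention weight of the true match tends to $1$.
\end{theorem}

\subsection{Setting}
\label{sec:setting}

\paragraph{Model and objective.}
Sample $i$ has tokens $\token^{(i)}_t$, match position $y_i$ and query $\query^{(i)}=\token^{(i)}_{y_i}$. The model of \cite{GCB} is one attention head with shifted keys and identity values. Its parameter is the merged key-query matrix $w\in\R^{\din\times\din}$, which we treat as a vector with the Frobenius inner product. The loss is
\begin{equation}
\label{eq:loss}
\MSE(w)=\frac12\sum_{i=1}^n\|r_i(w)\|^2,
\qquad
r_i(w)=\sum_{t=1}^{T-1}
\softmax\Big(\big(\token_s^{(i)\top}w\,\query^{(i)}\big)_{s=1}^{T-1}\Big)_t\,\token^{(i)}_{t+1}
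-\token^{(i)}_{y_i+1}.
\end{equation}
GD is the iteration $w(\tau+1)=w(\tau)-\eta\nabla\MSE(w(\tau))$ with $\eta>0$. Other normalizations of the loss only rescale $\eta$.

\paragraph{Margins and the max-margin separator.}
From now on, in a pair $(i,t)$ or $(i,s)$, the second index ranges over the \emph{distractors} $\{1,\dots,T-1\}\setminus\{y_i\}$. Define the features and margins by
\[
x_{i,t}=\big(\token^{(i)}_{y_i}-\token^{(i)}_t\big)\query^{(i)\top},
\qquad
m_{i,t}(w)=\inner{w}{x_{i,t}} .
\]
The max-margin separator is
\begin{equation}
\label{eq:svm}
\hat w=\argmin_{w\in\mathcal F}\tfrac12\|w\|^2,
\qquad
\mathcal F=\{w:\ m_{i,t}(w)\ge1\text{ for all }(i,t)\}.
\end{equation}
It exists, is unique and is nonzero whenever the closed convex set $\mathcal F$ is nonempty.

\subsection{The geometric event}

Attending to distractor $t$ instead of the match produces the error $d_{i,t}=\token^{(i)}_{t+1}-\token^{(i)}_{y_i+1}$. Our only condition on the data is assumption (A4) of \cite{GCB}:
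\begin{equation}
\label{eq:H}
\inner{d_{i,s}}{d_{i,t}}>0
\qquad\text{for every sample $i$ and all its distractors $s,t$.}
\tag{H}
\end{equation}
It is typical in high dimension because the errors within a sample share the term $-\token^{(i)}_{y_i+1}$; see Proposition~\ref{prop:gauss}. It prevents these errors from cancelling. A small loss then forces large margins, and makes each GD step a positive combination of the $x_{i,t}$.

\subsection{Why no stabilization assumption is needed}

Assumptions (A7)--(A9) of \cite{GCB} serve to match the GD step with the step of the target $f(\tau)\hat w$, $f(\tau)=\frac12\log\tau$, one support vector at a time. We compare only two numbers: the size $P$ of the GD step, of order $e^{-2m}$ where $m$ is the smallest margin, and the size $Q$ of the target step, of order $e^{-2f}$. Up to $O(P+Q)$, the squared distance to the target increases by at most $2(P-Q)(m-f)$. If $m$ and $f$ are far apart, the two factors have opposite signs and their product outweighs the error. If they are close, every term is $O(1/\tau)$. Inequality \eqref{eq:key} covers both situations in one line.

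\section{Conclusion}

Under the half-space condition, every GD run on the minimal model whose loss tends to zero converges in direction to the max-margin separator. For such runs, this excludes the other limiting directions left open in \cite[Section 4.2]{GCB}. Like the original theorem, the result is conditional on the loss tending to zero. We do not determine which initializations and step sizes achieve this, nor do we treat separately trained key and query matrices.

\appendix

\section{Formalization of Theorem~\ref{thm:main}}
\label{app:formal}

\subsection{Notation}

Write $a_{i,t}$ for the softmax weight of distractor $t$ in \eqref{eq:loss}, and $b_i$ for the total weight of the distractors. Dividing the numerator and denominator of the softmax by the term of the true match gives
\begin{equation}
\label{eq:attention}
a_{i,t}=\frac{e^{-m_{i,t}}}{1+\sum_s e^{-m_{i,s}}}=(1-b_i)\,e^{-m_{i,t}},
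\qquad
b_i=\sum_t a_{i,t},
\qquad
r_i=\sum_t a_{i,t}\,d_{i,t}.
\end{equation}
Let $m=\min_{i,t}m_{i,t}$. A quantity written without an argument is evaluated at $w=w(\tau)$. For $B>0$, the notation $A\asymp B$ means that $cB\le A\le CB$ for all large $\tau$, with constants $c,C>0$. All constants, including those in $O(\cdot)$, may depend on the data and the run, but not on $\tau$.

\subsection{Main theorem}

\begin{theorem}
\label{thm:formal}
Assume \eqref{eq:H}, and let $w(\tau)$ be GD iterates with step size $\eta>0$ such that $\MSE(w(\tau))\to0$. Then $\mathcal F\neq\emptyset$ and
\begin{equation}
\label{eq:result}
w(\tau)=\tfrac12(\log\tau)\,\hat w+O\big(\sqrt{\log\tau}\big).
\end{equation}
\end{theorem}

In particular, $w(\tau)/(\frac12\log\tau)\to\hat w\ne0$. This gives the direction, the norm and the margins in Theorem~\ref{thm:main}. Since $m_{i,t}(\hat w)\ge1$, all margins diverge, and the weight $1-b_i$ of the match tends to $1$. The probability bound is Proposition~\ref{prop:gauss}.

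\section{Proof of Theorem~\ref{thm:formal}}
\label{app:proof}

We estimate the GD step $\Delta=w(\tau+1)-w(\tau)$, bound the drift away from the target trajectory, and sum over $\tau$.

\subsection{Gradient coefficients}

\begin{lemma}
\label{lem:grad}
Under the hypotheses of Theorem~\ref{thm:formal}, $m\to\infty$ and
\[
\Delta=\sum_{i,t}p_{i,t}\,x_{i,t}
\qquad\text{with}\qquad
p_{i,t}\asymp e^{-m_{i,t}}\sum_s e^{-m_{i,s}} .
\]
\end{lemma}

\begin{proof}
The finitely many numbers $\inner{d_{i,s}}{d_{i,t}}$ are positive, so \eqref{eq:attention} gives
\[
\inner{d_{i,t}}{r_i}\asymp b_i,
\qquad
\|r_i\|^2\asymp b_i^2 .
\]
The loss tends to zero, hence so does $b_i$. By \eqref{eq:attention}, $e^{-m_{i,t}}\asymp a_{i,t}\to0$, so $m\to\infty$. Next, $\nabla a_{i,t}=-a_{i,t}\big(x_{i,t}-\sum_s a_{i,s}x_{i,s}\big)$, and therefore
\begin{equation}
\label{eq:gradient}
\Delta=-\eta\sum_{i,t}\inner{d_{i,t}}{r_i}\nabla a_{i,t}
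=\sum_{i,t}\underbrace{\eta\,a_{i,t}\big(\inner{d_{i,t}}{r_i}-\|r_i\|^2\big)}_{=:\,p_{i,t}}\,x_{i,t}.
\end{equation}
Since $b_i\to0$, we get $p_{i,t}\asymp a_{i,t}b_i\asymp e^{-m_{i,t}}\sum_s e^{-m_{i,s}}$.
\end{proof}

From now on $\tau$ is large, so that $m>0$ and all $p_{i,t}>0$. Then $w/m\in\mathcal F$, so $\hat w$ exists. As $\hat w$ is the point of the convex set $\mathcal F$ closest to the origin, $\inner{\hat w}{w/m-\hat w}\ge0$, that is,
\begin{equation}
\label{eq:projection}
\inner{\hat w}{w}\ge m\|\hat w\|^2 .
\end{equation}

\subsection{Drift of the residual}

Let $f(\tau)=\frac12\log\tau$ and $v=f(\tau+1)-f(\tau)\asymp1/\tau$. The residual $u(\tau)=w(\tau)-f(\tau)\hat w$ satisfies
\begin{equation}
\label{eq:increment}
\|u(\tau+1)\|^2-\|u(\tau)\|^2
=2\inner{\Delta}{u}-2\inner{v\hat w}{u}+\|\Delta-v\hat w\|^2 .
\end{equation}
We measure the GD step and the target step by
\begin{equation}
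\label{eq:PQ}
P:=\sum_{i,t}p_{i,t}\asymp\sum_i\Big(\sum_t e^{-m_{i,t}}\Big)^2\asymp e^{-2m},
\qquad
Q:=v\|\hat w\|^2\asymp e^{-2f}.
\end{equation}
Both tend to zero, so the last term of \eqref{eq:increment} is $O((P+Q)^2)=O(P+Q)$.

\paragraph{The GD step.}
Lemma~\ref{lem:grad} gives $p_{i,t}=O\big(Pe^{-(m_{i,t}-m)}\big)$. Since $ze^{-z}\le1$ for $z\ge0$,
\[
\inner{\Delta}{w}=Pm+\sum_{i,t}p_{i,t}(m_{i,t}-m)=Pm+O(P).
\]
Also $\inner{\Delta}{\hat w}\ge P$, because all margins of $\hat w$ are at least $1$. Hence
\begin{equation}
\label{eq:gd-step}
\inner{\Delta}{u}\le P\,(m-f)+O(P).
\end{equation}

\paragraph{The target step.}
By \eqref{eq:projection},
\begin{equation}
\label{eq:target-step}
\inner{v\hat w}{u}\ge Q\,(m-f).
\end{equation}

\subsection{Summing the increments}

Insert \eqref{eq:gd-step} and \eqref{eq:target-step} into \eqref{eq:increment}, and note that $2(m-f)=-\log(P/Q)+O(1)$ by \eqref{eq:PQ}. For some constant $C>0$ and all $\tau$ from some $\tau_0$ on,
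\begin{equation}
\label{eq:key}
\begin{aligned}
\|u(\tau+1)\|^2-\|u(\tau)\|^2
&\le2(P-Q)(m-f)+O(P+Q)\\
&\le C(P+Q)-(P-Q)\log\frac PQ
\;=\;Q\,\varphi(P/Q),
\end{aligned}
\end{equation}
where $\varphi(z)=C(z+1)-(z-1)\log z$. This function is continuous on $(0,\infty)$ and tends to $-\infty$ at both ends, so it is bounded above by some $K>0$. The sum of the $Q$'s telescopes, and we obtain
\[
\|u(\tau)\|^2\le\|u(\tau_0)\|^2+K\|\hat w\|^2\big(f(\tau)-f(\tau_0)\big)=O(\log\tau).
\]
This is \eqref{eq:result}. \qed

\section{Remarks on the Assumptions of Theorem~\ref{thm:formal}}
\label{app:remarks}

\subsection{The half-space condition for Gaussian data}

That \eqref{eq:H} holds with high probability is shown in \cite[Appendix G]{GCB}. The following computation gives explicit constants.

\begin{proposition}
\label{prop:gauss}
For $n$ samples drawn as in Definition~\ref{def:gmc}, condition \eqref{eq:H} fails with probability at most $n\binom{T-2}{2}(3/4)^{\din/2}$.
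\end{proposition}

\begin{proof}
Condition on the match positions and rescale the tokens to be standard Gaussian. For $s=t$, the inequality in \eqref{eq:H} holds almost surely. For $s\ne t$, we have $d_{i,s}=X-Z$ and $d_{i,t}=Y-Z$ with $X,Y,Z$ independent standard Gaussian vectors. Then $U=(X+Y-2Z)/\sqrt6$ and $V=(X-Y)/\sqrt2$ are independent and standard Gaussian, and $2\inner{d_{i,s}}{d_{i,t}}=3\|U\|^2-\|V\|^2$. By Markov's inequality,
\[
\mathbb P\big(\inner{d_{i,s}}{d_{i,t}}\le0\big)
\le\E\,e^{(\|V\|^2-3\|U\|^2)/6}
=(2/3)^{-\din/2}\,2^{-\din/2}=(3/4)^{\din/2}.
\]
A union bound over $i$ and $\{s,t\}$ finishes the proof.
\end{proof}

\begin{remark}
The event in \cite{GCB} has three further conditions, which we do not assume. For independent samples with $\din\ge\max(n,T)$, including them leaves the probability unchanged. Identifiability (A3) says that no convex combination of the errors $d_{i,t}$ of a sample vanishes, and it follows from \eqref{eq:H}. Almost surely the queries are linearly independent, and so are the tokens within each sample; hence so are all the $x_{i,t}$. This gives independence of the support vectors (A2). It also gives separability (A1), since the system $m_{i,t}(w)=1$ is then solvable.
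\end{remark}

\subsection{Positive multipliers give a bounded residual}

This subsection is not needed for Theorem~\ref{thm:main}. The proof in \cite{GCB} takes the dual multipliers of the support vectors to be positive, and obtains along the way that $u(\tau)$ is bounded. That intermediate fact also holds without stabilization assumptions. We use a convex potential on the support vectors, in the spirit of \cite{JT21,Wu}. Let $\ISV=\{(i,t):m_{i,t}(\hat w)=1\}$.

\begin{proposition}
In the setting of Theorem~\ref{thm:formal}, suppose that $\hat w=\sum_{(i,t)\in\ISV}\alpha_{i,t}x_{i,t}$ with all $\alpha_{i,t}>0$. Then $w(\tau)=\frac12(\log\tau)\hat w+O(1)$.
\end{proposition}

\begin{proof}
By \eqref{eq:H}, the function
\[
F(u)=\frac\eta2\sum_i\ \sum_{s,t:\,(i,s),(i,t)\in\ISV}
\inner{d_{i,s}}{d_{i,t}}\,e^{-m_{i,s}(u)-m_{i,t}(u)}+\frac12\inner{\hat w}{u}
\]
is convex. It depends on $u$ only through the linear image $z=(m_{i,t}(u))_{(i,t)\in\ISV}$. It is at least
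$\frac12\sum_{\ISV}\big(\eta\|d_{i,t}\|^2e^{-2z_{i,t}}+\alpha_{i,t}z_{i,t}\big)$, which tends to infinity with $\|z\|$. So $F$ has a minimizer $u^*$.

By \eqref{eq:result}, $e^{-m_{i,t}(w(\tau))}=\tau^{-m_{i,t}(\hat w)/2+o(1)}$. In \eqref{eq:gradient}, expand $\inner{d_{i,t}}{r_i}=\sum_s a_{i,s}\inner{d_{i,t}}{d_{i,s}}$. Dropping $\|r_i\|^2$ and replacing each weight $a_{i,t}$ by $e^{-m_{i,t}}$ changes $\Delta$ by at most $\tau^{-3/2+o(1)}$. For a small enough $\delta\in(0,1/2)$, every term with an index outside $\ISV$ is $O(\tau^{-1-\delta})$. On $\ISV$ we have $e^{-m_{i,t}(w)}=\tau^{-1/2}e^{-m_{i,t}(u)}$. Since $v=\frac1{2\tau}+O(\tau^{-2})$, it follows that
\[
u(\tau+1)-u(\tau)=-\tau^{-1}\nabla F(u(\tau))+O(\tau^{-1-\delta}).
\]
This step has norm $O(P+Q)\le\tau^{-1+o(1)}$, and $\inner{\nabla F(u)}{u-u^*}\ge0$ by convexity. Thus
\[
\|u(\tau+1)-u^*\|^2-\|u(\tau)-u^*\|^2\le O\big(\tau^{-1-\delta}\sqrt{\log\tau}\big)+\tau^{-2+o(1)} .
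\]
The right-hand side is summable, so $u(\tau)$ is bounded.
\end{proof}

\end{document}
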